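\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\mathrm e}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}

\title[Optimal guarantees beyond $1-1/\e$]{Optimal performance guarantees beyond $1-1/\e$ for the maximization of submodular set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C27, 68W25, 68Q17}
\keywords{approximation, cardinality, greedy algorithm, overlap, query complexity, submodular function}

\begin{document}

\begin{abstract}
We determine how far an algorithm can exceed the guarantee $1-1/\e$ when it maximizes a nondecreasing submodular function over the $T$-element subsets of an $n$-element set with $Q$ function evaluations. For $T=o(n)$ and superpolynomial $Q$ we find the exact asymptotics of the excess. It is governed by the largest overlap that $Q$ random sets have with the optimal solution. As a consequence, guaranteeing $1-1/\e+\varepsilon$ for all $T$ takes $\exp((C_*+o(1))\varepsilon^2n)$ evaluations when $\sqrt{(\ln n)/n}\ll\varepsilon\ll1$, with an explicit constant $C_*\approx2.6$. A randomized greedy algorithm achieves this guarantee in time $n^{O(1)}\exp(O(\varepsilon^2n))$. In polynomial time it gives $\varepsilon=\sqrt{(\ln n)/n}$, which is the best possible order.
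\end{abstract}

\maketitle

\section{Introduction}

Fix a set $X$ with $n$ elements and an integer $1\le T\le n$. This paper concerns the problem
\begin{align}\label{prob}
\max\{f(S)\colon S\subset X,\ |S|=T\},
\end{align}
in which $f\colon2^X\to\mathbb R_+$ is nondecreasing and submodular, $f(\emptyset)=0$, and $f$ can be accessed only by evaluating it on sets of our choice. We denote an optimal solution by $S_{opt}$.

Nemhauser, Wolsey and Fisher \cite{NWF78} proved that the greedy algorithm finds at least the fraction $1-(1-1/T)^T>1-1/\e$ of $f(S_{opt})$. Three ways of improving on this are known.

The first is to spend more evaluations. Nemhauser and Wolsey \cite{NW78} showed that enumerating all sets of size $k$ and completing each one greedily guarantees
\begin{align}\label{NW}
1-\Big(1-\frac kT\Big)\Big(1-\frac1{T-k}\Big)^{T-k},
\end{align}
and that, for fixed $T$, no algorithm with $O(n^{k+1})$ evaluations does better.

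The second is to use the size of $X$. Laitila and Moilanen \cite{LM15}, refining the analysis of Conforti and Cornu\'ejols \cite{CC84}, bounded the value of the greedy solution in terms of its overlap with $S_{opt}$, which cannot be empty if $T>n/2$. They deduced the exact guarantee of the greedy algorithm in terms of $n$ alone. Without a restriction on the curvature it is
\begin{align}\label{LM}
1-\Big(1-\frac1{\lfloor n/2\rfloor}\Big)^{\lfloor n/2\rfloor}=1-\frac1\e+\frac{1+o(1)}{\e n}.
\end{align}

The third is to change the algorithm. Filmus, Schwartz and Smal \cite{FSS24} observed that for $T=cn$ the measured continuous greedy algorithm of Feldman, Naor and Schwartz \cite{FNS11} guarantees
\begin{align}\label{FNS}
1-(1-c)^{1/c}-o(1).
\end{align}
Feldman and Kuhnle \cite{FK25} determined the best polynomial-time guarantee for every constant $c$. It equals \eqref{FNS} when $c\le1/2$.

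These results do not say what the best algorithm achieves with a given number of evaluations when $T$ grows with $n$. In particular, they do not say what replaces \eqref{LM} for the best algorithm. We answer both questions asymptotically, and the answer is again an overlap.

Let $R(n,T,Q)$ be the supremum of the numbers $\beta$ for which some randomized algorithm makes at most $Q$ evaluations and, for every $f$, returns with probability at least $2/3$ a feasible set of value at least $\beta f(S_{opt})$. The evaluated sets may have any size and may be chosen adaptively. Let $R(n,Q)=\min_TR(n,T,Q)$. Throughout, we write
\begin{align*}
L=\ln Q,\qquad c=\frac Tn,\qquad N=\frac{T^2}n,\qquad\eta=\frac LN .
\end{align*}
Let $\varphi(z)=z\ln z-z+1$ for $z\ge1$, and let $M(\lambda)=\lambda\varphi^{-1}(L/\lambda)$. A random set of size $t$ has mean overlap $ct$ with $S_{opt}$, and $M(ct)$ is the overlap at which Chernoff's bound equals $1/Q$. Thus $M(ct)$ estimates the largest overlap among $Q$ random sets of size $t$. Its average over $t\le T$ is
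\begin{align*}
\bar m=\int_0^1M(sN)\,ds=N\,I(\eta),\qquad\text{where}\quad I(\eta)=\int_0^1s\,\varphi^{-1}(\eta/s)\,ds .
\end{align*}

\begin{theorem}\label{main}
Let $n\to\infty$, $T=o(n)$ and $\ln Q/\ln n\to\infty$. Then
\begin{align}\label{maineq}
R(n,T,Q)=1-\frac1\e+\frac{1+o(1)}\e\min\Big\{1,\frac{\bar m}T\Big\}.
\end{align}
The inequality $\le$ in \eqref{maineq} remains true if the assumption on $Q$ is replaced by $Q\to\infty$ and $\bar m\to\infty$.
\end{theorem}

Theorem \ref{main} counts evaluations and places no limit on other computation. Our second result bounds the running time, with an evaluation or an arithmetic operation counted as one step.

All our algorithms for \eqref{prob} use the following normalization. The greedy algorithm determines $f(S_{opt})$ within a factor $2$. By trying $O(n)$ values and keeping the best outcome, we may therefore assume that we know a number $V>0$ with $(1-1/n)f(S_{opt})\le V\le f(S_{opt})$. We replace $f$ by the submodular function $\min\{1,f/V\}$, which costs at most $1/n$ in the guarantee. Then $f\le1=f(S_{opt})$. Put $D(S)=1-f(S)$ and $w_S(x)=f(S\cup\{x\})-f(S)$, and write $v(S)=\sum_{x\in S}v(x)$ for a vector $v$. Submodularity gives
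\begin{align}\label{cut}
w_S(S_{opt})\ge D(S)\qquad\text{for all }S\subset X.
\end{align}

\begin{algorithm}\label{alg}
The parameters are an integer $1\le B<T$ and $\delta\in(0,1)$. Let $\ell=\lceil\delta(T-B)/B\rceil$, $m_t=\min\{B,\lfloor t/\ell\rfloor\}$ and $S_0=\emptyset$.
\begin{description}
\item[Step $t$ $(0\le t<T)$] Among the probability vectors $p$ on $X\setminus S_t$ with
\begin{align}\label{feas}
\langle p,w_{S_t}\rangle\ge\frac{D(S_t)}{T-m_t},
\end{align}
take the one of least Euclidean norm. If there is none, take the uniform vector. Draw $x$ from $p$ and put $S_{t+1}=S_t\cup\{x\}$.
\item[Step $T$] Return $S_T$.
\end{description}
\end{algorithm}

The minimizer has the form $p(x)=\max\{0,\lambda w_{S_t}(x)-\tau\}$ with $\lambda\ge0$, so it can be found by sorting the gains.

\begin{theorem}\label{fast}
With probability at least $2/3$, the best of
\begin{align*}
O(n^2)\,\Big(1+\frac{nB}{\delta(T-B)^2}\Big)^B
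\end{align*}
runs of Algorithm \ref{alg} (counting all trial values of $V$) is a set $S$ with
\begin{align*}
\frac{f(S)}{f(S_{opt})}\ge1-\frac1\e+\frac{(1-\delta)B}{\e T}-\frac2n .
\end{align*}
\end{theorem}

The two theorems are proved in Sections \ref{secmain} and \ref{secfast}. They give the optimal counterpart of \eqref{LM}. Define
\begin{align*}
\kappa=\frac1\e\,\min_{\eta>0}\frac{I(\eta)}{\sqrt\eta}.
\end{align*}
The minimum exists by \eqref{Ilimits} below. Numerical integration gives $\kappa\approx0.62$ and $C_*=\kappa^{-2}\approx2.6$.

\begin{corollary}\label{cor}
\textup{(i)} For all $n$, $T$ and $0<\varepsilon\le1/\e$, the guarantee $1-1/\e+\varepsilon$ can be achieved in time $n^{O(1)}\exp(O(\varepsilon^2n))$. Conversely, $R(n,Q)\le1-1/\e+O(\sqrt{(\ln Q)/n})$ for all $Q\ge n\ge2$. The implied constants are absolute.

\textup{(ii)} If $n\to\infty$, $\ln Q/\ln n\to\infty$ and $\ln Q=o(n)$, then
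\begin{align*}
R(n,Q)=1-\frac1\e+(\kappa+o(1))\sqrt{\frac{\ln Q}n}.
\end{align*}
Hence, if $\varepsilon\to0$ and $\varepsilon^2n/\ln n\to\infty$, then $\exp((\kappa^{-2}+o(1))\varepsilon^2n)$ evaluations are necessary and sufficient to guarantee $1-1/\e+\varepsilon$ for every $T$.
\end{corollary}

\begin{proof}
(i) We may assume that $\varepsilon\ge n^{-1/2}$, and also that $u=8\e\varepsilon\le1/2$, since otherwise there is time to examine all sets. If $uT<1$, the greedy guarantee exceeds $1-1/\e$ by at least $1/(4\e T)\ge\varepsilon$. Otherwise we apply Theorem \ref{fast} with $\delta=1/2$ and $B=\lfloor uT\rfloor\ge uT/2$. The excess is at least $2\varepsilon-2/n\ge\varepsilon$, and the number of runs is $O(n^2)\exp(8u^2n)$.

If the converse were false, the excess divided by $\sqrt{L/n}$ would tend to infinity along some sequence. This forces $L=o(n)$ and $L\to\infty$. For $T=\lceil\sqrt{nL}\,\rceil$ we then have $\bar m\sim I(1)L\to\infty$, and the last statement of Theorem \ref{main} gives a contradiction.

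(ii) We have $\bar m/T=\sqrt{L/n}\;I(\eta)/\sqrt\eta$. By Theorem \ref{main}, the excess is at least $(\kappa-o(1))\sqrt{L/n}$ whenever $T=o(n)$, with equality when $\eta$ tends to a minimizer. If $T/n$ stays bounded away from zero, so does the excess, by Lemmas \ref{elim} and \ref{fixed} below.
\end{proof}

\begin{remark}
The formula \eqref{maineq} connects \eqref{NW} and \eqref{FNS}. If $\bar m/T$ has a limit in $(0,1)$, it agrees with \eqref{NW} for $k\sim L/\ln(n/T)$. If $\eta\to0$, it gives the excess $c/(2\e)$ of \eqref{FNS}. The hardest cardinalities, $T\approx0.7\sqrt{nL}$, lie between these ranges. Taking the better of the two earlier methods gives a worst-case excess of order $\sqrt{L/(n\ln(n/L))}$. This is $n^{-1/2}$ in polynomial time, and it corresponds to the exponent $\varepsilon^2n\ln(1/\varepsilon)$. Thus enumeration, which is optimal for fixed $T$, loses an unbounded factor in general, even when it is combined with \eqref{FNS} in this way.
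\end{remark}

Up to a logarithm, the quadratic exponent persists for matroids and for bounded curvature. Recall that $f$ has total curvature at most $\alpha$ if $f(X)-f(X\setminus\{x\})\ge(1-\alpha)f(\{x\})$ for all $x$. Sviridenko, Vondr\'ak and Ward \cite{SVW17} showed that the best constant guarantee in polynomial time is then $1-\alpha/\e$.

\begin{theorem}\label{matroid}
Let $f$ have total curvature at most $\alpha$, let $O$ maximize $f$ over the independent sets of a matroid on $X$, and let $1\le k\le n$. In time $n^{O(1)}(\e n/k)^k$ one can find, with probability at least $2/3$, an independent set $S$ with
\begin{align*}
f(S)\ge\Big(1-\frac\alpha\e+\frac\alpha{10}\sqrt{\frac kn}-\frac1n\Big)f(O).
\end{align*}
With $n\le Q\le\e^{o(n)}$ evaluations no algorithm guarantees more than $1-\alpha/\e+O(\alpha\sqrt{(\ln Q)/n})$, even for uniform matroids.
\end{theorem}

Three questions remain open: the exact exponent for a fixed $\varepsilon$, whether the constant $\kappa$ can be attained in running time $Q$, and whether the logarithmic gap in Theorem \ref{matroid} can be closed.

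\section{Proof of Theorem \ref{main}}\label{secmain}

We begin with some properties of $M$. The number $M(\lambda)$ is the largest $a$ with $a\ln(a/\lambda)-a+\lambda\le L$. The left-hand side is jointly convex, so $M$ is concave. Also $M(0+)=0$ and $M'(\lambda)=(z-1)/\ln z>0$, where $z=M(\lambda)/\lambda$. Hence
\begin{align}\label{Mbounds}
\bar m\le M(N)\le M(2N)\le2M(N)\le4\bar m .
\end{align}
Since $\varphi^{-1}$ is concave and increasing, multiplying $L$ by $1+o(1)$ multiplies $\bar m$ by $1+o(1)$. The function $I$ is continuous, and $\varphi^{-1}(y)\sim y/\ln y$ as $y\to\infty$. It follows that
\begin{align}\label{Ilimits}
I(0+)=\frac12,\qquad\text{and}\qquad I(\eta)\sim\frac\eta{\ln\eta},\quad M(2N)\sim\bar m\sim\frac L{\ln\eta}\quad\text{as }\eta\to\infty .
\end{align}
As $\eta\le nL$, the assumption $L/\ln n\to\infty$ implies $\bar m\to\infty$.

By passing to subsequences, we may assume that $T$, $\eta$ and $\bar m/T$ have limits in $[0,\infty]$.

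\subsection{The upper estimate}
We use functions that depend only on the numbers of elements inside and outside a hidden set. This idea is due to Nemhauser and Wolsey \cite{NW78}; see \cite{FK25} for hard instances of constant density. Here the overlap that stays invisible grows with the size of the evaluated set.

\begin{lemma}\label{hard}
Let $A\colon\{0,1,\dots\}\to\{0,\dots,T-1\}$ satisfy $A(b+1)-A(b)\in\{0,1\}$. Put
\begin{align*}
m(t)=\max\{a\le t\colon a\le A(t-a)\},\qquad H(t)=\prod_{s=0}^{t-1}\Big(1-\frac1{T-m(s)}\Big).
\end{align*}
For every $T$-set $O$ there is a nondecreasing submodular function $f_O\le1$ with $f_O(O)=1$ and
\begin{align*}
f_O(S)=1-H(|S|)\qquad\text{whenever }|S\cap O|\le A(|S\setminus O|)+1.
\end{align*}
\end{lemma}

\begin{proof}
The increments of $m$ are $0$ or $1$. Let
\begin{align*}
\psi(b)=\frac1T\prod_{j=0}^{b-1}\Big(1-\frac1{T-A(j)}\Big).
\end{align*}
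We claim that $H(t)=(T-a)\psi(b)$ for $a=m(t)$ and $b=t-a$. This is true for $t=0$. If it is true for $t$, then $H(t+1)=(T-a-1)\psi(b)$, which is the claim for $t+1$ if $m(t+1)=a+1$. If instead $m(t+1)=a$, then $a=A(b)$, and $(T-a-1)\psi(b)=(T-a)\psi(b+1)$. The claim follows. In particular, $H(t)-H(t+1)=\psi(t-m(t))$ is nonnegative and nonincreasing.

For $0\le a\le T$ and $b\ge0$ define
\begin{align*}
h(a,b)=\begin{cases}H(a+b),&a\le A(b)+1,\\(T-a)\psi(b),&a\ge A(b).\end{cases}
\end{align*}
Because $m(A(b)+b)=A(b)$, the claim shows that the two formulas agree where both apply. Consider the differences $h(a,b)-h(a+1,b)$ and $h(a,b)-h(a,b+1)$. In the region $a\le A(b)$ both equal $H(a+b)-H(a+b+1)$. In the region $a\ge A(b)$ they equal
\begin{align*}
\psi(b)\qquad\text{and}\qquad(T-a)\frac{\psi(b)}{T-A(b)} .
\end{align*}
The last fraction is nonincreasing in $b$, since $T-A(b)-1\le T-A(b+1)$. So within each region both differences are nonnegative and nonincreasing in $a$ and $b$. Any two adjacent lattice points lie in a common region, because the increments of $A$ are $0$ or $1$. Therefore $f_O(S)=1-h(|S\cap O|,|S\setminus O|)$ has the required properties.
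\end{proof}

Assume that $T=o(n)$, $Q\to\infty$ and $\bar m\to\infty$. We may suppose that $\theta=\lim\bar m/T<1$, since $R\le1$. Replacing $Q$ by $4(Q+1)$, we may also suppose that the algorithm evaluates at most $Q/4$ sets, including its output.

Fix $\delta\in(0,1)$ and put $g(t)=M(ct+\delta N)$. Then $0\le g'\le c(z-1)/\ln z$ with $z=\varphi^{-1}(\eta/\delta)$, and this bound tends to zero. Indeed, this is clear if $\eta$ is bounded. If $\eta\to\infty$, then $\ln z\to\infty$, while $cz=M(\delta N)/(\delta T)$ is bounded by \eqref{Mbounds}. So $g'\le1/2$ for large $n$. The increasing function $a\mapsto a-g(a+b)$ then has a unique zero $a(b)>0$, and $a(b)\le a(b+1)\le a(b)+1$. Lemma \ref{hard} applies to $A(b)=\min\{T-1,\lfloor a(b)\rfloor\}$. We obtain $m(t)\le\min\{t,g(t)\}$, and $f_O(S)=1-H(|S|)$ whenever $|S\cap O|\le g(|S|)$.

Choose $O$ uniformly at random. Chernoff's bound is valid for sampling without replacement \cite{H63}, so $\P(|S\cap O|>g(|S|))\le1/Q$ for every fixed $S$. Fix the random choices of the algorithm and run it on the function $1-H(|S|)$. With probability at least $3/4$ over $O$, all the answers agree with $f_O$, and then the output on $f_O$ has value $1-H(T)$. Consequently,
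\begin{align}\label{RH}
R(n,T,Q)\le1-H(T).
\end{align}

Suppose that $\theta=0$. By \eqref{Mbounds}, $m(t)=o(T)$ for $t<T$, and
\begin{align*}
\sum_{t<T}m(t)\le T\int_\delta^{1+\delta}M(sN)\,ds\le(1+4\delta)T\bar m .
\end{align*}
Since $\bar m\to\infty$, we get
\begin{align*}
-\ln H(T)\le\sum_{t<T}\frac1{T-m(t)-1}\le1+(1+4\delta+o(1))\frac{\bar m}T .
\end{align*}
Suppose next that $\theta>0$. Then $\eta\to\infty$, because $\bar m/T=cI(\eta)$. Hence $B=\lceil M(2N)\rceil\sim\theta T$, and $m(t)\le\min\{t,B\}$ for $t<T$. This gives
\begin{align*}
H(T)\ge\Big(1-\frac BT\Big)\Big(1-\frac1{T-B}\Big)^{T-B}\to\frac{1-\theta}\e .
\end{align*}
As $\delta$ is arbitrary, \eqref{RH} proves the inequality $\le$ in \eqref{maineq}.

\subsection{Eliminating candidates}
To match this estimate by sampling, one would need a single ordering that has the record overlap with $S_{opt}$ at every size $t$. We get around this requirement. As in the halving method of learning theory \cite{L88}, we keep a list of candidates for $S_{opt}$. At each size it is enough that a fraction of about $1/Q$ of the candidates have a large overlap, and these may be different candidates for different sizes.

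For a probability measure $\nu$ on the $T$-subsets of $X$, let $\hat\nu(x)=\nu\{O\colon x\in O\}$. Then $\hat\nu(X)=T$, and the Euclidean norm satisfies $\|\hat\nu\|^2\ge N$.

Let $\mu$ be such a measure and let $W\ge1$. A \emph{$(\mu,W)$-chain} is a random process of the following kind, started from $S_0=\emptyset$. At time $t<T$ the history, which may include auxiliary randomness, determines a probability measure $\nu_t\le W\mu$. Put $a_t=\hat\nu_t(S_t)\le t$. Conditionally on the history, $S_{t+1}=S_t\cup\{x\}$ with probability
\begin{align}\label{pt}
p_t(x)=\frac{\hat\nu_t(x)}{T-a_t},\qquad x\in X\setminus S_t .
\end{align}
We set $p_t=0$ on $S_t$. The \emph{mean overlap} of the chain is $T^{-1}\sum_{t<T}\E a_t$. These notions do not involve $f$.

\begin{lemma}\label{elim}
Suppose that every $\mu$ has a $(\mu,W)$-chain with mean overlap at least $a\ge0$. Then $O(n^6W)$ evaluations suffice for the guarantee $1-\e^{-1-a/T}-O(1/n)$.
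\end{lemma}

\begin{proof}
Normalize $f$, and let $\mathcal O$ initially consist of all $T$-sets. In each round, let $\mu$ be uniform on $\mathcal O$, sample its chain, and evaluate all $f(S_t)$ and $w_{S_t}$. Then delete from $\mathcal O$ every $O$ with $w_{S_t}(O)<D(S_t)$ for some $t<T$. For the correct trial value $V$, the set $S_{opt}$ is never deleted, by \eqref{cut}. For other trial values we stop if $\mathcal O$ becomes empty.

Call an index $t$ \emph{productive} if the sets with $w_{S_t}(O)<D(S_t)$ have $\mu$-measure greater than $1/(nW)$. At most $n^2W$ rounds contain a productive index, since $1\le|\mathcal O|\le2^n$. If $t$ is not productive, these sets have $\nu_t$-measure at most $1/n$, and so
\begin{align*}
\langle p_t,w_{S_t}\rangle\ge\Big(1-\frac1n\Big)\frac{D(S_t)}{T-a_t}\ge Y_tD(S_t),\qquad Y_t=\Big(1-\frac1n\Big)\Big(\frac1T+\frac{a_t}{T^2}\Big).
\end{align*}
Let $D'_t=D(S_t)$ if no $s<t$ is productive, and $D'_t=0$ otherwise. Then $D'_t\exp(\sum_{s<t}Y_s)$ is a supermartingale. Thus $\E(D'_T\e^Y)\le1$, where $Y=\sum_{t<T}Y_t\in[0,2]$. For $d=(1+1/n)\e^{-\E Y}\le2$, Jensen's inequality gives
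\begin{align*}
1\ge d\,\big(\e^{\E Y}-\e^2\,\P(D'_T\le d)\big).
\end{align*}
Hence $\P(D'_T\le d)\ge1/(15n)$. Moreover, $d\le\e^{-1-a/T}+O(1/n)$.

So each round, with conditional probability at least $1/(15n)$, has a productive index or finds a set of the required value. The expected number of rounds until such a set is found is at most $15n(n^2W+1)$. We stop after three times this number and return the best set $S_T$ seen. A round takes $O(n^2)$ evaluations, and there are $O(n)$ trial values.
\end{proof}

\begin{lemma}\label{fixed}
Let $T\ge2$. The chain with $\nu_t=\nu$ for all $t$ has mean overlap at least $\|\hat\nu\|^2/8\ge N/8$. If $T\to\infty$ and $T=o(n)$, its mean overlap is also at least $(1/2-o(1))N$.
\end{lemma}

\begin{proof}
Until it is chosen, $x$ has probability at least $\hat\nu(x)/T$ in each step. Hence
\begin{align*}
\E a_t\ge\sum_{x\in X}\hat\nu(x)\big(1-\e^{-t\hat\nu(x)/T}\big).
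\end{align*}
The right-hand side is at least $t\|\hat\nu\|^2/(2T)$. It is also at least $T(1-\e^{-t/n})$, because $u\mapsto u(1-\e^{-tu/T})$ is convex on $[0,1]$. Now average over $t$.
\end{proof}

\subsection{Chains with optimal overlap}
The next lemma is the main step.

\begin{lemma}\label{key}
Fix $\zeta>0$ and $\delta\in(0,1)$, let $W=\e^{(\zeta+2\delta)N}$, and suppose that $c\to0$ and $N/\ln n\to\infty$. For all large $n$, every $\mu$ has a $(\mu,W)$-chain with mean overlap at least
\begin{align*}
N\Big(\int_\delta^1s\,\varphi^{-1}(\zeta/s)\,ds-\delta\Big).
\end{align*}
\end{lemma}

The plan is to draw independent elements $y_1,y_2,\dots$ and to let $\nu_t$ favour the sets that contain many of $y_1,\dots,y_t$. We do this in a way that hardly changes the marginals. The chain can then be coupled so that it selects almost all of the $y_s$.

\begin{proof}
Implied constants may depend on $\zeta$ and $\delta$, and all estimates are uniform in $\mu$, $t$ and $O$. Call a probability measure $\nu$ \emph{admissible} if $\nu\le W\mu$. Put $C=8I(\zeta)$. By Lemma \ref{fixed} we may assume that
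\begin{align}\label{flat}
\|\hat\nu\|^2\le CN\qquad\text{for every admissible }\nu .
\end{align}
We have $(1+cN)\ln(1/c)=o(N)$. Choose integers $K\to\infty$ so slowly that $K^7(1+cN)\ln(1/c)=o(N)$, and set
\begin{align*}
G=\lceil K^2(1+cN)\rceil,\qquad r=K^5G .
\end{align*}
Then $K^7c\to0$, and each of $K^7$, $G$ and $r\ln(1/c)$ is $o(N)$. We shall use the identities $N=cT=c^2n$ without comment.

\smallskip
\emph{Step 1: a base measure.} For an admissible $\nu$ put $q(x)=\min\{\hat\nu(x),Kc\}/T$. By \eqref{flat},
\begin{align*}
q(x)\le\frac Kn,\qquad1-\frac CK\le q(X)\le1,\qquad\|q\|^2\le\frac Cn .
\end{align*}
Also $\langle q,\hat\nu\rangle\ge T\|q\|^2\ge c\,q(X)^2=(1-o(1))c$. Let
\begin{align*}
\mathcal E=\{O\colon q(O)<\langle q,\hat\nu\rangle-c/K\},
\end{align*}
and suppose that $\nu(\mathcal E)>K^{-2}$. The probability measures $\nu_\pm=(1\pm(\mathbf 1_{\mathcal E}-\nu(\mathcal E)))\nu\le2\nu$ have marginals $\hat\nu\pm v$, where $v=\sum_{O\in\mathcal E}\nu(O)(\mathbf 1_O-\hat\nu)$. Since $\langle q,v\rangle\le-c/K^3$, we have $\|v\|^2\ge N/(CK^6)$. So replacing $\nu$ by one of $\nu_\pm$ increases $\|\hat\nu\|^2$ by at least $N/(CK^6)$.

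Start from $\nu=\mu$ and repeat this replacement, recomputing $q$ and $\mathcal E$ each time. The measure remains admissible during the first $C^2K^6+1$ replacements, because $K^6=o(N)$. By \eqref{flat}, the procedure stops after at most $C^2K^6$ of them, with $\nu(\mathcal E)\le K^{-2}$. Keep the final $q$, and let $\pi$ be the final $\nu$ conditioned on the complement of $\mathcal E$. Then
\begin{align}\label{base}
\pi\le\e^{o(N)}\mu,\qquad\sum_{x\in X}\big(q(x)-\hat\pi(x)/T\big)_+\le K^{-2}.
\end{align}
From now on $O$ ranges over the support of $\pi$. We have $q(O)\ge(1-o(1))c$ and $q(x)\le K/n=o(c)$. So we can fix subsets $O^\circ\subset O$ with $q(O^\circ)=(1+o(1))c$.

\smallskip
\emph{Step 2: weights.} Let $y_1,\dots,y_T$ be independent. Each equals $x\in X$ with probability $q(x)$, and is blank with the remaining probability. Fix $t$ with $\delta T\le t<T$ and put $z=\varphi^{-1}(\zeta T/t)$. Then $z=O(1)$ and $tc\,\varphi(z)=\zeta N$. For each $O$,
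\begin{align*}
\Lambda_s(O)=\prod_{j=1}^s\frac{1+(z-1)\mathbf 1[y_j\in O^\circ]}{1+(z-1)q(O^\circ)},\qquad0\le s\le t,
\end{align*}
is a martingale with mean $1$. Let $\Lambda^*_s(O)$ be this martingale stopped when it first exceeds $\e^{(\zeta+\delta)N}$. Thus $\Lambda^*_s(O)\le z\e^{(\zeta+\delta)N}$.

Reweighting $\pi$ by $\Lambda^*_t$ could change its marginals. To prevent this, we first condition on a few elements of $O$. (Conditioning on a few coordinates is familiar from correlation rounding \cite{RT12}.) Let $U\in X^r$ be obtained, independently of the $y_j$, by drawing $O$ from $\pi$ and then drawing $r$ independent uniform elements of $O$. A tuple $U$ has probability $\pi\{O\supset U\}T^{-r}$. The conditional law of $O$ given $U$ is $\pi_U=\pi(\,\cdot\mid O\supset U)$. Put
\begin{align*}
Z_s(U)=\sum_O\pi_U(O)\Lambda^*_s(O),
\end{align*}
and call $U$ \emph{good} if $Z_t(U)\ge\e^{-G}$. We claim that, over the choice of $U$ and the $y_j$,
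\begin{align}\label{good}
\P(U\text{ is not good})\le c^r+\e^{-G/2}=O(K^{-2}).
\end{align}

The tuples with $\pi\{O\supset U\}<c^{2r}$ have total probability at most $n^rc^{2r}T^{-r}=c^r$. Fix any other tuple, so that $\pi_U\le\e^{o(N)}\mu$. Condition on $y_1,\dots,y_s$, and suppose that $Z_s\ge\e^{-G}$. Then $\rho=\pi_U\Lambda^*_s/Z_s$ is admissible. The ratio $\Gamma=Z_{s+1}/Z_s$ has mean $1$ and is at least $1/2$. It is a constant plus a term between $0$ and $z\hat\rho(y_{s+1})$, where $\hat\rho$ vanishes on the blank. By \eqref{flat},
\begin{align*}
\operatorname{Var}\Gamma\le z^2\sum_xq(x)\hat\rho(x)^2\le z^2\,\frac Kn\,CN=O(Kc^2).
\end{align*}
The identity $1/\Gamma=2-\Gamma+(\Gamma-1)^2/\Gamma$ now gives $\E(1/\Gamma)\le1+O(Kc^2)$. Let $\tau$ be the first time at which $Z_\tau<\e^{-G}$, or $\tau=t$ if there is none. Then $\E(1/Z_\tau)\le\exp(O(KcN))\le\e^{G/2}$, and Markov's inequality proves \eqref{good}.

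\smallskip
\emph{Step 3: the measures $\nu_t$.} For $t<\delta T$ let $\nu_t=\pi$. For $t\ge\delta T$, fix $y_1,\dots,y_t$ and consider the following experiment. Draw a tuple $U$ with the law above. Then draw a new set $O$ from $\pi_U\Lambda^*_t/Z_t(U)$ if $U$ is good, and from $\pi_U$ otherwise. Let $\nu_t$ be the law of this $O$. A pair $(U,O)$ with $U$ good has probability at most
\begin{align}\label{dom}
\e^G\Lambda^*_t(O)\,\pi(O)\,T^{-r}\,\mathbf 1[U\subset O].
\end{align}
Hence $\nu_t\le(1+\e^G\Lambda^*_t)\pi$, so $\nu_t$ is admissible.

Let $J=\{x\colon\hat\pi(x)>\hat\nu_t(x)\}$, and let $\sigma$ be the fraction of the entries of $U$ that lie in $J$. In the experiment, $\sigma$ has mean $\hat\pi(J)/T$ and $|O\cap J|/T$ has mean $\hat\nu_t(J)/T$. By \eqref{dom} and Hoeffding's inequality \cite{H63}, the probability that $U$ is good and $\sigma>|O\cap J|/T+K^{-2}$ is at most
\begin{align*}
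\e^{G-2r/K^4}\sum_O\pi(O)\Lambda^*_t(O).
\end{align*}
The mean of this bound over the $y_j$ is $\e^{G-2KG}$. Together with \eqref{good}, this shows that
\begin{align}\label{marg}
\frac1T\,\E\sum_{x\in X}\big(\hat\pi(x)-\hat\nu_t(x)\big)_+=O(K^{-2}).
\end{align}

\smallskip
\emph{Step 4: the chain.} Suppose that $y_1,\dots,y_s$ and $S_s$ have been generated. Define $p_s$ by \eqref{pt}, put $d_s=(q-p_s)_+$, and draw $y_{s+1}$. If $y_{s+1}=x\in X$, \emph{reject} it with probability $d_s(x)/q(x)$, and otherwise add it to $S_s$. If $y_{s+1}$ is blank or rejected, add an element drawn with probabilities proportional to $(p_s-q)_+$. The added element has the law $\min\{p_s,q\}+(p_s-q)_+=p_s$, so this is a $(\mu,W)$-chain.

We have $q(S_s)\le Kc$, and $p_s\ge\hat\nu_s/T$ outside $S_s$. By \eqref{base} and \eqref{marg}, it follows that $\E d_s(X)=O(K^{-2})$. Since $\|d_s\|^2\le(K/n)d_s(X)$, the Cauchy--Schwarz inequality and \eqref{flat} give, for all $s,t<T$,
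\begin{align}\label{rej}
\E\langle d_s,\hat\nu_t\rangle\le\sqrt{CN\,\E\|d_s\|^2}=O(c/\sqrt K).
\end{align}

\smallskip
\emph{Step 5: the overlap.} Fix $t\ge\delta T$ again. Let $k(O)$ be the number of $s\le t$ with $y_s\in O^\circ$, and let $k'(O)$ be the number of these $y_s$ that were rejected. Then $|S_t\cap O|\ge k(O)-k'(O)$. Call $O$ \emph{deficient} if
\begin{align*}
k(O)<ztc-\frac{\delta N}4\qquad\text{or}\qquad k'(O)>2z\sum_{s<t}d_s(O)+\frac{\delta N}4 .
\end{align*}
We claim that
\begin{align}\label{def}
\E\big(\Lambda^*_t(O)\,\mathbf 1[O\text{ is deficient}]\big)\le\e^{-\Omega(N)}.
\end{align}

First reweight the law of the process by the unstopped $\Lambda_t(O)$. Under the new law, $k(O)$ is binomial with mean $ztc+o(N)=O(N)$. So the first alternative has probability $\e^{-\Omega(N)}$. Given the past, $y_{s+1}$ contributes to $k'(O)$ with probability at most $zd_s(O)$. Since $\e-1<2$, the variable $\exp(k'(O)-2z\sum_{s<t}d_s(O))$ has mean at most $1$. So the second alternative has probability at most $\e^{-\delta N/4}$. This proves \eqref{def} with $\Lambda_t$ in place of $\Lambda^*_t$.

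It remains to bound the contribution of the event that the martingale is stopped. For fixed $\gamma\in(0,1)$, the original law satisfies
\begin{align*}
\ln\E\Lambda_t(O)^{1+\gamma}&=tc\big(z^{1+\gamma}-1-(1+\gamma)(z-1)\big)+o(N)\\
&=\big(\gamma\zeta+O(\gamma^2)+o(1)\big)N .
\end{align*}
Since $\Lambda_s(O)^{1+\gamma}$ is a submartingale,
\begin{align*}
\E\big(\Lambda^*_t(O)\,\mathbf 1[\Lambda^*_t(O)>\e^{(\zeta+\delta)N}]\big)\le\e^{-\gamma(\zeta+\delta)N}\,\E\Lambda_t(O)^{1+\gamma}.
\end{align*}
This is $\e^{-\Omega(N)}$ if $\gamma$ is small enough, and \eqref{def} follows.

By \eqref{good}, \eqref{dom} and \eqref{def}, the expected $\nu_t$-measure of the deficient sets is at most $O(K^{-2})+\e^{G-\Omega(N)}=o(1)$. For every $O$,
\begin{align*}
|S_t\cap O|\ge ztc\,\mathbf 1[O\text{ is not deficient}]-\frac{\delta N}2-2z\sum_{s<t}d_s(O).
\end{align*}
We integrate with respect to $\nu_t$, take expectations and use \eqref{rej}. The result is
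\begin{align*}
\E a_t\ge ztc-\frac{\delta N}2-o(N)=N\Big(\frac tT\,\varphi^{-1}\Big(\frac{\zeta T}t\Big)-\frac\delta2-o(1)\Big).
\end{align*}
Summing over $\delta T\le t<T$ proves the lemma, because $T\ge N\to\infty$.
\end{proof}

\subsection{The lower estimate}
Let $T=o(n)$ and $L/\ln n\to\infty$. Polynomial factors in $n$ are then $Q^{o(1)}$, and $1/n=o(\min\{1,\bar m/T\})$. We distinguish three cases.

If $\eta\to0$, then $N\to\infty$, $\bar m\sim N/2$ and $\bar m/T\to0$. The inequality $\ge$ in \eqref{maineq} follows from Lemmas \ref{elim} and \ref{fixed}, with $\nu=\mu$ and $W=1$.

If $\eta\to\eta_0\in(0,\infty)$, then $N/\ln n\to\infty$ and $\bar m/T\to0$. Apply Lemmas \ref{elim} and \ref{key} with a small $\delta$ and $\zeta=\eta_0-3\delta$. For large $n$ fewer than $Q$ evaluations are used. Letting $\delta\to0$ gives the claim.

Finally, let $\eta\to\infty$. If $T$ is bounded, we can evaluate all $T$-sets. Otherwise apply Theorem \ref{fast} with $B=\lfloor(1-\delta)\min\{T,\bar m\}\rfloor\to\infty$. Since $T-B\ge\delta T$, \eqref{Ilimits} gives
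\begin{align*}
B\ln\Big(1+\frac{nB}{\delta(T-B)^2}\Big)\le(1-\delta)\,\bar m\ln\Big(1+\frac{I(\eta)}{\delta^3}\Big)=(1-\delta+o(1))L .
\end{align*}
So fewer than $Q$ evaluations are used, and the excess over $1-1/\e$ is at least $((1-\delta)^2-o(1))\min\{1,\bar m/T\}/\e$. Letting $\delta\to0$ completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{fast}}\label{secfast}

As in monotone local search \cite{FGLS19,EKMNS22}, we repeat a random experiment until it has an unusually large overlap with $S_{opt}$. In our experiment the draws that miss $S_{opt}$ are not wasted, because every draw makes greedy progress on average. The random greedy algorithm of \cite{BFNS14} also makes such progress. The least-norm rule has the further property that it hits $S_{opt}$ at least as often as a uniform choice does.

\begin{lemma}\label{hit}
Suppose that $|S_t\cap S_{opt}|\ge m_t$ in Step $t<T$ of Algorithm \ref{alg}, and let $P=S_{opt}\setminus S_t$. Then \eqref{feas} has a solution. Its least-norm solution satisfies $p(P)\ge|P|/(n-t)$, and $p(\,\cdot\mid P)$ also satisfies \eqref{feas}.
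\end{lemma}

\begin{proof}
Write $w=w_{S_t}$. We have $1\le|P|\le T-m_t$, so the uniform probability vector $v$ on $P$ satisfies \eqref{feas}, by \eqref{cut}. The point $p$ of least norm in a convex set containing $v$ satisfies $\langle p,v\rangle\ge\|p\|^2$. Hence $p(P)/|P|\ge1/(n-t)$.

If $w(x)>w(y)$ and $p(x)<p(y)$ for some $x,y\notin S_t$, exchanging these two entries of $p$ would give a second minimizer, which is impossible. Thus $p$ and $w$ are similarly ordered. Chebyshev's sum inequality yields $\sum_{x\in P}p(x)w(x)\ge p(P)\langle v,w\rangle$, which is the last assertion.
\end{proof}

Note that $B\ell\le\delta(T-B)+B\le T$. For $1\le j\le B$, let block $j$ consist of the steps $(j-1)\ell\le t<j\ell$. For the analysis we define a \emph{guided} run. It marks one step in each block, uniformly and independently. If the overlap with $S_{opt}$ is less than $j$ at the marked step of block $j$, it draws from $p(\,\cdot\mid P)$ instead of $p$. In all other steps it follows Algorithm \ref{alg}.

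By induction and Lemma \ref{hit}, a guided run has overlap at least $m_t$ at every time $t$, and each of its draws is made from a vector satisfying \eqref{feas}. Put $u=B/T$. In a guided run,
\begin{align*}
\E D(S_T)&\le\prod_{t<T}\Big(1-\frac1{T-m_t}\Big)=(1-u)^\ell\Big(1-\frac1{T-B}\Big)^{T-B\ell}\\
&\le(1-u)\exp\Big(-u(\ell-1)-\frac{1-u\ell}{1-u}\Big)=\frac{1-u}\e\exp\Big(\frac{u^2(\ell-1)}{1-u}\Big).
\end{align*}
Since $u(\ell-1)\le\delta(1-u)$ and $\e^{\delta u}\le1/(1-\delta u)$, it follows that
\begin{align*}
\E D(S_T)\le\frac{1-u}{\e(1-\delta u)}\le\frac{1-(1-\delta)u}\e .
\end{align*}
Call a run successful if $D(S_T)$ exceeds the last bound by at most $1/n$. By Markov's inequality, a guided run is successful with probability at least $1/(n+1)$.

We now compare the two kinds of run. Take a sequence $S_0,\dots,S_T$ that a guided run can produce. Its guided probability divided by its ordinary probability is
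\begin{align*}
\prod_{j=1}^B\ \frac1\ell\sum_{t\text{ in block }j}r_t .
\end{align*}
Here $r_t=1$ if the overlap at time $t$ is at least $j$. Otherwise $r_t=1/p(P)\le n/(T-B)$ if Step $t$ selects an element of $P$, and $r_t=0$ if it does not. The overlap is at least $j-1$ when block $j$ begins, so the case $r_t=1/p(P)$ occurs at most once in each block. The ratio is therefore at most
\begin{align*}
\Big(1+\frac n{\ell(T-B)}\Big)^B\le\Big(1+\frac{nB}{\delta(T-B)^2}\Big)^B=:W .
\end{align*}
An ordinary run is thus successful with probability at least $1/((n+1)W)$, and $\lceil2(n+1)W\rceil$ runs for each trial value suffice. The normalization costs another $1/n$ in the guarantee. \qed

\section{Proof of Theorem \ref{matroid}}\label{secmatroid}

We combine partial enumeration with the algorithm of \cite{SVW17}. The new point is a lower bound for the progress that the continuous greedy algorithm makes by returning to elements it has already used.

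Following \cite{SVW17}, let $l$ be the additive function with $l(x)=f(X)-f(X\setminus\{x\})$, and let $g=f-l$. Then $g$ is nondecreasing and submodular, and $g(O)\le\alpha f(O)$. We try every independent set $P$ with $|P|\le k$, so we may assume that $|O|>k$.

Order $O$ greedily with respect to $g$, and consider the trial in which $P$ consists of its first $k$ elements. Put $\rho=g(P)$ and $V=g(O)-\rho$. Every $x\in O\setminus P$ satisfies $g(P\cup\{x\})-g(P)\le\rho/k$. Contract $P$, and delete all loops and all elements that violate this inequality. Let $F$ be the multilinear extension of $S\mapsto g(P\cup S)-\rho$ on the remaining elements. Then $0\le\partial_xF\le\rho/k$.

Start from $y(0)=0$ and move for unit time with velocity $v$. Here $v$ maximizes $\sum_xv_x(1-y_x)\partial_xF(y)$ over the points of the matroid polytope with $\langle l,v\rangle\ge l(O\setminus P)$. The indicator of $O\setminus P$ is such a point, so by submodularity the maximum is at least $V-F(y)$. Let $u_x(\tau)=\int_0^\tau v_x\,\partial_xF(y)$. Then $F(y)=\sum_xu_x$ and
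\begin{align*}
\frac d{d\tau}F(y)\ge V-F(y)+\sum_xy_x\frac{du_x}{d\tau}.
\end{align*}
Write $F_1=F(y(1))$ and $s=\sqrt{k/n}$. We claim that
\begin{align}\label{gbound}
\rho+F_1\ge\Big(1-\frac1\e+\frac s{10}\Big)g(O).
\end{align}
If $\rho=0$, then $g(O)=0$ and there is nothing to prove. Otherwise $y_x\ge ku_x/\rho$. Integrating the differential inequality and applying the Cauchy--Schwarz inequality, we get
\begin{align*}
F_1\ge\Big(1-\frac1\e\Big)V+\frac k{2\e\rho}\sum_xu_x(1)^2\ge\Big(1-\frac1\e\Big)V+\frac{s^2F_1^2}{2\e\rho}.
\end{align*}
Therefore
\begin{align*}
\rho+F_1\ge\Big(1-\frac1\e\Big)g(O)+\frac\rho\e+\frac{s^2(1-1/\e)^2V^2}{2\e\rho}.
\end{align*}
If $\rho\ge0.3\,s\,g(O)$, the second term is at least $s\,g(O)/10$. Otherwise $V\ge0.7\,g(O)$, and the third term is at least $s\,g(O)/10$. This proves \eqref{gbound}.

Pipage rounding \cite{CCPV11} turns a point of the matroid polytope into a random independent set, without loss in the expected value of a submodular function. Apply it to $y(1)$ and add $P$. The resulting independent set $S$ satisfies
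\begin{align*}
\E f(S)\ge l(O)+\rho+F_1\ge\Big(1-\frac\alpha\e+\frac{\alpha s}{10}\Big)f(O).
\end{align*}
The process is implemented as in \cite{CCPV11,SVW17}: the value $l(O\setminus P)$ is guessed from a grid, the derivatives are estimated by sampling, and time advances in steps of length $\Delta$. In the additional term, each increment of $u_x$ is at most $\Delta\rho/k$, so replacing the integral by a sum loses at most $\Delta\sum_xu_x(1)$. All these errors can be kept below $f(O)/(2n)$ in polynomial time. Since $f(S)\le f(O)$, Markov's inequality shows that the best of $O(n)$ repetitions satisfies the first assertion.

For the second assertion, take $T=\lceil\sqrt{nL}\,\rceil$ and the functions $f_O$ used in the proof of \eqref{RH}. They have the value $1/T$ on every singleton. Hence $\alpha f_O(S)+(1-\alpha)|S|/T$ has total curvature at most $\alpha$, and its maximum over the sets of size at most $T$ is $1$. The proof of \eqref{RH} bounds the guarantee for these functions by $1-\alpha H(T)\le1-\alpha/\e+O(\alpha\sqrt{L/n})$. \qed

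\end{document}
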